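# k-Center with a Fixed Per-Node Sharing Slack δ Has Approximability Θ(k^{1/⌊1/δ⌋}), Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lexicographic clustering in which every node must first receive its demand of resources from its own cluster, and the $k$-center radius is minimized second. A slack $\delta\in(0,1]$ lets each node settle for a $\delta$ fraction of its demand. For every fixed $\delta$, and assuming $\mathrm P\ne\mathrm{NP}$, we show that the best polynomial-time approximation ratio for the radius is $\Theta(k^{1/\lfloor1/\delta\rfloor})$. The algorithm handles all monotone subadditive utilities. The lower bound holds even when all nodes demand the same constant number of neighbors in an undirected graph. For subadditive utilities we also determine the exact ratio on every fixed finite metric space. This ratio is bounded over a family of spaces precisely when the family has Nagata dimension at most $1/\delta-1$.

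## 1 Introduction

In many clustering applications, the members of a cluster depend on one another. Compute nodes read from each other's caches, and commuters share rides with people they know. Galhotra, Saisubramanian and Zilberstein [2019] model this by ranking a *resource sharing* objective above the $k$-center objective. Their model includes a multiplicative slack, so that a loss in the first objective can be exchanged for a gain in the second. We determine the rate of this exchange when the loss is bounded at every node.

For example, suppose that residents are assigned to $k$ shelters and each wants seven acquaintances in the same shelter. Let $\mathrm{OPT}$ be the least maximum travel distance at which this is possible. A planner who guarantees only $h$ acquaintances to everyone should find it easier to approach $\mathrm{OPT}$. Table 1 shows how much easier.

| Acquaintances guaranteed, out of 7 | 7, 6 or 5 | 4 | 3 | 2 | 1 |
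|---|---|---|---|---|---|
| Best ratio for the radius | $\Theta(k)$ | $\Theta(k^{1/2})$ | $\Theta(k^{1/3})$ | $\Theta(k^{1/6})$ | $\Theta(1)$ |

*Table 1: Polynomial-time ratios, assuming $\mathrm P\neq\mathrm{NP}$. The last column follows from Galhotra et al. [2019]. The others follow from Corollary 1.*

Galhotra et al. obtain a constant ratio when each node needs one neighbor. They use a repair subroutine, called a *makeshift*, based on edge covers. Their appendix proposes the version with $\gamma$ neighbors but proves no guarantee for it. Constant ratios are also known for lower bounds on cluster sizes [Aggarwal et al., 2010], where all nodes are equally useful to one another. Partitions in which every vertex keeps many neighbors have been studied without a metric [Stiebitz, 1996], recently under size constraints [Li et al., 2023; Ma and Wu, 2026; Shah and Viswanathan, 2026].

The closest algorithmic work is the $O(\log^2k)$-approximation for connected $k$-center of Drexler et al. [2023]. It computes overlapping feasible clusters and makes them disjoint using a layered partition of their centers. We follow that plan. The new difficulty is that moving a node deprives other nodes of resources, so repairs can cascade over long distances.

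We stop the cascades by giving each overlapping cluster a short list of permitted centers, with the lists of intersecting clusters nested. Lists of length $\beta$ secure a $1/\beta$ share for every node. Conversely, on suitable hard instances, any clustering that gives every node more than a $1/(\beta+1)$ share yields such lists. Whether the lists exist is a question about the dimension of the metric.

Our contributions, with $\beta=\lfloor1/\delta\rfloor$, are:

(i) an $O(\beta^2k^{1/\beta})$-approximation for monotone subadditive utilities, which improves to $O(p^{5/2})$ in $\mathbb R^p$ when $\beta>p$ (Section 3);

(ii) NP-hardness of approximation within $\Omega(k^{1/\beta})$ for each fixed $\delta$, for neighbors in an undirected graph and locations in $\mathbb R^\beta$ (Section 4.1);

(iii) the exact approximation threshold for subadditive utilities on each fixed finite metric space, assuming $\mathrm P\ne\mathrm{NP}$, and its relation to Nagata dimension (Sections 4.2 and 4.3).

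## 2 Problem Formulation

An instance has a finite metric space $(M,d)$, an integer $k\ge1$, and a set $V$ of $n$ nodes. Each node is located at a point of $M$, and nodes may share a location. We write $B(z,r)$ for the closed ball in $M$.

Each node $v$ has a utility $u_v:2^V\to\mathbb R_{\ge0}$, given by a value oracle, and a demand $0\le\gamma_v\le u_v(V)$. Utilities are monotone and subadditive:
$$u_v(S)\le u_v(S\cup T)\le u_v(S)+u_v(T).$$
Examples include the number of neighbors of $v$ in $S$, their total weight in a directed graph, and the number of distinct resources needed by $v$ that are held in $S$. A *$\gamma$-neighbor instance* has a simple undirected graph on $V$ of minimum degree at least $\gamma$, with $u_v(S)=|N(v)\cap S|$ and $\gamma_v=\gamma$.

A *clustering* $\mathcal C$ partitions $V$ into at most $k$ clusters, each with a center in $M$. The cluster of $v$ is $C(v)$. The *radius* is the largest distance from a node to the center of its cluster.

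**Definition 1 (Sharing).** A clustering is *$\delta$-sharing* if $u_v(C(v))\ge\delta\gamma_v$ for every node $v$. The least radius of a $1$-sharing clustering is denoted by $\mathrm{OPT}$.

**Definition 2 (Approximation with slack).** A *$(\delta,\alpha)$-approximation* is a polynomial-time algorithm that returns a $\delta$-sharing clustering of radius at most $\alpha\cdot\mathrm{OPT}$.

This is the relaxed lexicographic problem of Galhotra et al. with slack vector $\langle\delta,\alpha\rangle$, for the first objective
$$o_1(\mathcal C)=\max\{\delta\in[0,1]:\mathcal C\text{ is }\delta\text{-sharing}\}.$$
We note three properties of the formulation.

- A single cluster is $1$-sharing. So the lexicographic optimum has $o_1=1$ and radius $\mathrm{OPT}$.
- Galhotra et al. score resource sharing by the fraction of satisfied nodes. That score and $o_1$ have the same optimal solutions but different relaxations. Slack in $o_1$ protects every node, and it is the only slack considered here.
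- Requiring each center to be a member of its cluster changes radii by a factor of at most two. The asymptotic ratios are therefore the same under that convention.

## 3 Solution Approach

Call a set $S$ of nodes *self-sufficient* if $u_v(S)\ge\gamma_v$ for all $v\in S$. By monotonicity, a union of self-sufficient sets is self-sufficient. Hence the nodes located in $B(z,r)$ have a largest self-sufficient subset, the *core* $K(z,r)$. To compute it, start with all these nodes and repeatedly delete one whose demand is not met by the current set. This never deletes a member of a self-sufficient subset.

For $Z\subseteq M$, the pair $(Z,r)$ is *adequate* if the cores $K(z,r)$, $z\in Z$, cover $V$. Two points $z,z'\in Z$ *touch* if $B(z,r)\cap B(z',r)\ne\emptyset$. We resolve overlaps between cores with the following structure.

**Definition 3 (List system).** A *$(\beta,R)$-list system* for $(Z,r)$ assigns a nonempty set $L(z)\subseteq M$ to each $z\in Z$ so that:

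1. $|L(z)|\le\beta$ for every $z$, and $|\bigcup_zL(z)|\le|Z|$;
2. $B(z,r)\subseteq B(c,R)$ for every $c\in L(z)$;
3. if $z$ and $z'$ touch, then $L(z)\subseteq L(z')$ or $L(z')\subseteq L(z)$.

For $r=0$, the lists $L(z)=\{z\}$ form a $(1,0)$-list system. Algorithm 1 finds an adequate pair, builds lists from the metric alone, and passes them to the makeshift.

> **Algorithm 1** `Cluster`$(V,k,\beta)$
> 1. Select up to $k$ node locations $Z$ by farthest-first traversal [Gonzalez, 1985].
> 2. Find the least distance $r\ge0$ of $M$ for which $(Z,r)$ is adequate.
> 3. Build a list system $L$ for $(Z,r)$ with lists of size at most $\beta$ (Section 3.2).
> 4. Return `makeshift`$(Z,r,L)$.

### 3.1 Makeshift

Each node inherits the shortest list among the cores that contain it. Nodes with shorter lists are placed first. For a given list, each center but the last absorbs nodes for as long as it can supply them. For two parts of a graph, this absorption step is the familiar extension argument in Stiebitz [1996].

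> **Algorithm 2** `makeshift`$(Z,r,L)$
> 1. For each node $v$, choose $z(v)\in Z$ with $v\in K(z(v),r)$ and $|L(z(v))|$ minimum. Set $L_v=L(z(v))$.
> 2. Set $C_c=\emptyset$ for every $c\in\bigcup_zL(z)$.
> 3. For each distinct list $\Lambda=\{c_1,\dots,c_b\}$, in order of nondecreasing size:
>    - (a) For $i=1,\dots,b-1$ in turn: while some unassigned $v$ has $L_v=\Lambda$ and $u_v(C_{c_i})\ge\gamma_v/b$, add $v$ to $C_{c_i}$.
>    - (b) Add all remaining nodes with $L_v=\Lambda$ to $C_{c_b}$.
> 4. Return the nonempty sets $C_c$, each with center $c$.

**Lemma 1.** *If $(Z,r)$ is adequate and $L$ is a $(\beta,R)$-list system, Algorithm 2 returns in polynomial time a $(1/\beta)$-sharing clustering with at most $|Z|$ clusters and radius at most $R$.*

*Proof.* Every node $v$ is located in $B(z(v),r)$ and is assigned to a center in $L(z(v))$. Conditions 1 and 2 therefore bound the number of clusters and the radius. Each iteration of the while loop assigns a new node, so the running time is polynomial.

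Fix $v$, and write $K=K(z(v),r)$ and $L_v=\Lambda=\{c_1,\dots,c_b\}$. If $w\in K$, then $z(w)$ and $z(v)$ touch at the location of $w$, so their lists are nested. The choice of $z(w)$ gives $|L_w|\le|\Lambda|$. Hence $L_w\subseteq\Lambda$, and $L_w$ is processed no later than $\Lambda$. At the end of the iteration for $\Lambda$, we thus have
$$K\subseteq C_{c_1}\cup\dots\cup C_{c_b}.$$

If $v$ is assigned in step (a), it receives at least $\gamma_v/b$. Otherwise, for each $i<b$, we had $u_v(C_{c_i})<\gamma_v/b$ when the loop for $i$ stopped. The set $C_{c_i}$ does not change again during this iteration. At its end, subadditivity gives
$$\gamma_v\le u_v(K)\le\sum_{i=1}^bu_v(C_{c_i})\le\frac{b-1}{b}\gamma_v+u_v(C_{c_b}).$$
So $v$ again receives at least $\gamma_v/b\ge\gamma_v/\beta$. Later iterations only enlarge clusters. ∎

### 3.2 Nested Lists

We build the lists from layered partitions, which are known in distributed computing as network decompositions [Linial and Saks, 1993].

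**Definition 4 (Layered partition).** A *$(\beta,s,D)$-partition* of $Z$ divides it into blocks of diameter at most $D$. It assigns each block to one of $\beta$ layers so that distinct blocks in a layer are at distance greater than $s$.

Each point lists the blocks in order of distance, stopping at a gap. This is a discrete form of the classical map into the barycentric subdivision of the nerve of a cover.

**Lemma 2.** *For $r>0$, a $(\beta,4\beta r,D)$-partition of $Z$ can be converted in polynomial time into a $(\beta,D+2\beta r)$-list system for $(Z,r)$.*

*Proof.* Fix $z\in Z$. Two blocks within distance $2\beta r$ of $z$ are within $4\beta r$ of each other, so they lie in different layers. There are thus at most $\beta$ such blocks, and one of them contains $z$. It follows that one of the $\beta$ intervals
$$(2rj,\,2r(j+1)],\qquad j=0,\dots,\beta-1,$$
contains no distance from $z$ to a block. Choose such a $j$, and let $L(z)$ consist of the blocks within distance $2rj$ of $z$. Then $1\le|L(z)|\le\beta$. Every unlisted block is more than $2r$ farther from $z$ than every listed block.

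Suppose that $z$ and $z'$ touch, and that there are blocks $A\in L(z)\setminus L(z')$ and $A'\in L(z')\setminus L(z)$. Then
$$4r<\big(d(z,A')-d(z,A)\big)+\big(d(z',A)-d(z',A')\big)\le2d(z,z')\le4r,$$
a contradiction. So touching points have nested lists.

Finally, replace each block by one fixed representative point. There are at most $|Z|$ representatives. Each one in $L(z)$ is within $D+2r(\beta-1)+r$ of all points of $B(z,r)$. ∎

The usual ball-carving analysis loses a factor of $\log k$ in the diameter. We avoid this by running the minimal-separator argument of Papasoglu [2020; 2023] as a local search.

**Lemma 3.** *If $|Z|\le k$, then for every $s>0$ and integer $\beta\ge1$, a $(\beta,s,4\beta k^{1/\beta}s)$-partition of $Z$ can be computed in time polynomial in $k$ and $\beta$.*

*Proof.* Let $m=\lfloor k^{1/\beta}\rfloor+1\le2k^{1/\beta}$ and $D=2\beta ms$. The *components* of a set are its connected components when points at distance at most $s$ are joined. Call $Y\subseteq X$ a *separator* of $X$ if all components of $X\setminus Y$ have diameter at most $D$.

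Given $X\subseteq Z$, define shells
$$S(x,j)=\{y\in X:js<d(x,y)\le(j+1)s\},\qquad x\in Z,\quad 0\le j<\beta m.$$
Start with the separator $Y=X$. Whenever $|Y\cap B(x,js)|>|S(x,j)|$, replace $Y$ by
$$\big(Y\setminus B(x,js)\big)\cup S(x,j).$$
The new set is smaller. It is also a separator, since no component of its complement can cross the shell. Each such component either lies in $B(x,js)$ or is contained in an old component. After at most $k$ replacements, we obtain a separator satisfying
$$|Y\cap B(x,js)|\le|S(x,j)|\quad\text{for all }x\in Z\text{ and }0\le j<\beta m.\tag{1}$$

Set $X_0=Z$, and let $X_i$ be the separator obtained from $X_{i-1}$, for $i=1,\dots,\beta$. Sum (1) over $(\beta-i)m\le j<(\beta-i+1)m$. The shells are disjoint, so
$$m\,\big|X_i\cap B(x,(\beta-i)ms)\big|\le\big|X_{i-1}\cap B(x,(\beta-i+1)ms)\big|.$$
Chaining these inequalities gives $|X_\beta\cap\{x\}|\le k/m^\beta<1$ for every $x\in Z$. Thus $X_\beta=\emptyset$. Take the components of $X_{i-1}\setminus X_i$ as the blocks of layer $i$. ∎

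In Euclidean space, the standard shifted grids remove the dependence on $k$.

**Lemma 4.** *For every $s>0$, a finite set $Z\subset\mathbb R^p$ has a $(p+1,s,p^{3/2}s)$-partition, computable in polynomial time.*

*Proof.* Reduce coordinates modulo $(p+1)s$. The $p$ coordinates of a point miss one of the intervals $[is,(i+1)s)$, $0\le i\le p$. Put the point in layer $i$ for one such $i$. The points of a layer lie in cubes of side $ps$, and points in different cubes differ by more than $s$ in some coordinate. These cubes define the blocks. ∎

**Theorem 1.** *For monotone subadditive utilities and every integer $\beta\ge1$, Algorithm 1 is a $(1/\beta,\ 72\beta^2k^{1/\beta})$-approximation. If $M$ is given as a subset of $\mathbb R^p$, there is a $(1/(p+1),\ O(p^{5/2}))$-approximation.*

*Proof.* Every node is within $2\,\mathrm{OPT}$ of $Z$. Otherwise, the traversal would give $k+1$ nodes at pairwise distance greater than $2\,\mathrm{OPT}$, two of which share an optimal cluster. Each optimal cluster therefore lies in $B(z,4\,\mathrm{OPT})$ for some $z\in Z$. Being self-sufficient, it lies in the corresponding core. Hence step 2 finds $r\le4\,\mathrm{OPT}$.

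If $r=0$, use the singleton lists. Otherwise, apply Lemma 3 with $s=4\beta r$, followed by Lemma 2. This gives a list system with
$$R\le16\beta^2k^{1/\beta}r+2\beta r\le72\beta^2k^{1/\beta}\,\mathrm{OPT}.$$
Lemma 1 proves the first claim. For the second, take $\beta=p+1$ and use Lemma 4 in place of Lemma 3. ∎

For a given slack $\delta$, we apply Theorem 1 with $\beta=\lfloor1/\delta\rfloor$. The exponent thus changes only when $1/\delta$ reaches an integer. The next section shows that these steps belong to the problem itself.

## 4 Hardness Results

### 4.1 Neighbors in an Undirected Graph

We use two published results.

- **Rainbow coloring** [Guruswami and Lee, 2018]. For all integers $Q,t\ge2$ there is a $K$ for which it is NP-hard to distinguish the following cases for a $K$-uniform hypergraph. *Yes:* there is a $Q$-coloring in which every edge contains all $Q$ colors. *No:* every $t$-coloring has a monochromatic edge.
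- **KKM lemma** [Knaster et al., 1929]. If closed sets $F_0,\dots,F_\beta$ cover a $\beta$-dimensional simplex, and each $F_i$ is disjoint from the $i$-th facet, then they have a common point.

**Theorem 2.** *Fix integers $\beta\ge1$ and $\gamma\ge2$. For $k\ge2^\beta$, let*
$$\ell=\lfloor k^{1/\beta}\rfloor-1,\qquad r_0=\frac{\sqrt\beta}{2},\qquad 0<\alpha<\frac{2\ell}{\beta(\beta+1)}-1.$$
*For $\gamma$-neighbor instances with $M\subset\mathbb R^\beta$, it is NP-hard to distinguish between:*

*(a) $\mathrm{OPT}\le r_0$;*

*(b) every clustering of radius at most $\alpha r_0$, even with more than $k$ clusters, has a node with at most $\lceil\gamma/(\beta+1)\rceil$ neighbors in its cluster.*

*This holds for every fixed $k$. For any fixed $\varepsilon>0$, it also holds when $k$ is part of the input and $k\ge n^{1-\varepsilon}$.*

*Proof.* Let $(W,\mathcal E)$ be a rainbow coloring instance with $Q=2^\beta$ and $t=\beta+1$. Divide $[0,\ell]^\beta$ into closed unit cubes, called *cells*. Let $M$ consist of the midpoints of the cells and the $(\ell+1)^\beta\le k$ lattice points.

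*Construction.* For each cell $y$ and each $w\in W$, place a clique $P(y,w)$ of $(\beta+1)\gamma$ nodes at the midpoint of $y$. A *support at $y$* is a set obtained by choosing an edge $e\in\mathcal E$ and taking $\gamma$ nodes from $P(y,w)$ for every $w\in e$.

A *test* consists of a lattice point $z$ and a sequence of $\gamma$ supports, with repetitions allowed. Each support must be at a cell that has $z$ as a corner. For every test, create at $z$ one new *probe* node and $\gamma$ new *relay* nodes. Join the $j$-th relay to the probe and to all nodes of the $j$-th support.

All degrees are at least $\gamma$. Since $\beta,\gamma,K$ are constants, the graph has $O(k(|W|+|\mathcal E|^\gamma))$ nodes. Taking $k$ to be a sufficiently large polynomial in the size of the hypergraph gives $k\ge n^{1-\varepsilon}$.

*Yes case.* Use the lattice points as centers. In each cell $y$, identify the $Q$ colors with the corners, and assign $P(y,w)$ to the corner given by the color of $w$. Assign probes and relays to their own locations. The radius is $r_0$.

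Each clique stays together, so its nodes are satisfied. Each probe is with its $\gamma$ relays. Finally, consider a relay at $z$. The edge defining its support contains the color that corresponds to $z$, so at least $\gamma$ nodes of the support are assigned to $z$. This proves (a).

*No case.* Let $g=\lceil\gamma/(\beta+1)\rceil\ge1$. Suppose that a clustering of radius at most $\alpha r_0$ gives every node more than $g$ neighbors in its cluster. Define
$$\lambda_0(x)=\ell-\sum_{i=1}^\beta x_i,\qquad\lambda_i(x)=x_i\quad(1\le i\le\beta).$$
These functions sum to $\ell$ and are $\sqrt\beta$-Lipschitz. Give each cluster a *type* $i$ such that its center $c$ satisfies $\lambda_i(c)\ge\ell/(\beta+1)$. Nodes inherit the types of their clusters.

Fix a cell $y$. Each clique $P(y,w)$ has $\gamma$ nodes of a common type, and we color $w$ with that type. Some edge is monochromatic. Hence there is a support $S_y$ at $y$ whose nodes all have one type, which we call $\tau(y)$.

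Let $T=\{x:\lambda_i(x)\ge0\text{ for all }i\}$, a simplex inside $[0,\ell]^\beta$. Let $F_i$ be the part of $T$ covered by cells with $\tau(y)=i$. A point $x\in F_i$ is within $r_0$ of a node of type $i$, and therefore within $(\alpha+1)r_0$ of that node's center. So
$$\lambda_i(x)\ge\frac{\ell}{\beta+1}-\frac{\beta(\alpha+1)}2>0.$$
Thus $F_i$ misses the facet $\lambda_i=0$. By the KKM lemma, some point $x$ belongs to cells $y_0,\dots,y_\beta$ with $\tau(y_i)=i$. Rounding the coordinates of $x$ down gives a common corner $z$ of these cells.

Consider a test at $z$ that uses only $S_{y_0},\dots,S_{y_\beta}$, each at most $g$ times. Each of its relays has at least two neighbors in its cluster, and only one neighbor outside its support. So the relay has the type of its support. The probe then has at most $g$ neighbors of each type, and hence at most $g$ in its own cluster. This contradiction proves (b). ∎

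### 4.2 The Exact Ratio on a Fixed Metric

Fix a finite metric space $M$ with at least two points. Let $R_\beta(Z,r)$ be the least $R$ for which $(Z,r)$ has a $(\beta,R)$-list system. It is finite, because all lists may be the same singleton. Define
$$\rho_\beta(M)=\max_{Z,r}\frac{R_\beta(Z,r)}r,$$
where $Z$ ranges over the nonempty subsets of $M$ and $r$ over its positive distances.

**Theorem 3.** *Fix $M$ and $\delta\in(0,1]$, and let $\beta=\lfloor1/\delta\rfloor$. Instances on $M$ with monotone subadditive utilities have a $(\delta,\rho_\beta(M))$-approximation. Unless $\mathrm P=\mathrm{NP}$, they have no $(\delta,\alpha)$-approximation with $\alpha<\rho_\beta(M)$, even if every utility counts out-neighbors in a directed acyclic graph.*

*Proof.* Since $M$ is fixed, we can enumerate all pairs $(Z,r)$ and all list systems. Choose an adequate pair with $|Z|\le k$ and least $r$. The optimal centers show that $r\le\mathrm{OPT}$. Lemma 1, applied to a best list system, gives the approximation.

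For hardness, fix $(Z,r)$ attaining $\rho_\beta(M)$ and put $k=|Z|$. We reduce from the NP-complete problem of deciding whether a hypergraph $(W,\mathcal E)$ has a $2$-coloring with no monochromatic edge [Lovász, 1973]. We say that a node *follows* a set if that set is its out-neighborhood and its demand is one. In a $\delta$-sharing clustering, such a node shares a cluster with a member of the set.

*Construction.* We build node sets $A_0(z)\subseteq\dots\subseteq A_T(z)$ for each $z\in Z$, where $T=k^2$. The set $A_0(z)$ consists of one node at $z$ with demand zero.

To form the sets $A_{j+1}$, start from the sets $A_j$. For every two distinct touching points $z,z'$, every $a\in A_j(z)$ and every $a'\in A_j(z')$, place the following new nodes at a point of $B(z,r)\cap B(z',r)$:

- for each $w\in W$, a node $b_w$ that follows $\{a,a'\}$;
- for each $e\in\mathcal E$, two nodes $q_e,q'_e$ that follow $\{b_w:w\in e\}$.

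Add each $q_e$ to $A_{j+1}(z)$ and each $q'_e$ to $A_{j+1}(z')$. After the last round, add for every $z\in Z$:

- for each $a\in A_T(z)$ and $x\in B(z,r)$, a *marker* at $x$ that follows $\{a\}$;
- for each $(\beta+1)$-element subset of $A_T(z)$, a *counter* at $z$ with that out-neighborhood and demand $\beta+1$.

A round that starts with $N$ nodes adds at most $N^2(|W|+2|\mathcal E|)$ nodes. The number of rounds is constant, so the construction has polynomial size. All arcs point to nodes created earlier, so the graph is acyclic.

*Colorable case.* Assign $A_T(z)$ and its markers and counters to the center $z$. In each gadget for $z,z'$, assign $b_w$ to $z$ or $z'$ according to the color of $w$. Every edge has both colors, so both $q_e$ and $q'_e$ are satisfied. All other demands are met directly. Hence $\mathrm{OPT}\le r$.

*Uncolorable case.* Take any $\delta$-sharing clustering, and let $R$ be its radius. Let $P_j(z)$ be the set of clusters that meet $A_j(z)$. These sets are nonempty and grow with $j$, and $\sum_z|P_j(z)|\le k^2$. So there is a $j<T$ with $P_j(z)=P_{j+1}(z)$ for all $z$. Let $L(z)$ consist of the centers of the clusters in $P_j(z)$. We verify Definition 3.

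1. If $|P_j(z)|>\beta$, some counter has its out-neighbors in distinct clusters. Its utility is then at most $1<\delta(\beta+1)$, which is impossible. Also, there are at most $k=|Z|$ centers in total.
2. Each cluster in $P_j(z)$ contains a marker at every point of $B(z,r)$. Its center $c$ therefore satisfies $B(z,r)\subseteq B(c,R)$.
3. Suppose that $z,z'$ touch, and that there are clusters $C\in P_j(z)\setminus P_j(z')$ and $C'\in P_j(z')\setminus P_j(z)$. Choose $a\in C\cap A_j(z)$ and $a'\in C'\cap A_j(z')$. In the gadget built for them when forming $A_{j+1}$, each $b_w$ lies in $C$ or $C'$. This $2$-colors $W$, so some edge $e$ is monochromatic. By symmetry, suppose that its nodes $b_w$ lie in $C$. Then $q'_e\in C$, so $C\in P_{j+1}(z')=P_j(z')$, a contradiction.

Thus $R\ge R_\beta(Z,r)=\rho_\beta(M)\,r$. Any smaller approximation ratio would distinguish the two cases. ∎

### 4.3 Discussion

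**Slack.** Theorems 1 and 2 match for every fixed amount of slack.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *For monotone subadditive utilities and fixed $\delta\in(0,1]$, the best ratio is $\Theta(k^{1/\lfloor1/\delta\rfloor})$. In $\mathbb R^p$ with $p$ fixed, the same holds for $\delta>1/(p+1)$, and a constant ratio is achievable for $\delta\le1/(p+1)$.*
2. *For fixed integers $2\le h\le\gamma$, the best ratio when guaranteeing $h$ neighbors to every node of a $\gamma$-neighbor instance is $\Theta\big(k^{1/\lfloor(\gamma-1)/(h-1)\rfloor}\big)$.*

*Proof.* For part 1, let $\beta=\lfloor1/\delta\rfloor$, and use Theorem 2 with $\gamma=\beta+1$. Then $\lceil\gamma/(\beta+1)\rceil=1<\delta\gamma$. These instances embed in $\mathbb R^p$ whenever $\beta\le p$, which is equivalent to $\delta>1/(p+1)$. Theorem 1 gives the upper bounds.

For part 2, let $\beta=\lfloor(\gamma-1)/(h-1)\rfloor$. Then $\lceil\gamma/\beta\rceil\ge h>\lceil\gamma/(\beta+1)\rceil$, so both theorems apply. ∎

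In particular, the constant guarantee of Galhotra et al. for one neighbor cannot be extended to two neighbors unless $\mathrm P=\mathrm{NP}$. Without slack, the ratio for two is already $\Theta(k)$.

**Dimension.** The Euclidean threshold is a case of a general rule. A family $\mathcal M$ of metric spaces has *Nagata dimension* at most $\beta-1$ if there is a constant $c$ such that every $M\in\mathcal M$ has a $(\beta,s,cs)$-partition for every $s>0$ (see Lang and Schlichenmaier [2005]).

**Corollary 2.** *The ratios $\rho_\beta(M)$ are bounded over a family $\mathcal M$ of finite metric spaces if and only if $\mathcal M$ has Nagata dimension at most $\beta-1$.*

*Proof.* If the dimension is at most $\beta-1$, restrict the partitions to $Z$. Lemma 2 gives $\rho_\beta(M)\le(4c+2)\beta$.

Conversely, suppose $\rho_\beta(M)\le\rho$. Given $s>0$, let $r$ be the largest distance of $M$ that is at most $s$, possibly zero. Take a $(\beta,\rho r)$-list system for $(M,r)$. Group points with equal lists into blocks, and use the list size as the layer. Each block has diameter at most $2\rho s$. Points within distance $s$ touch, so their lists are equal if they have the same size. This is a $(\beta,s,2\rho s)$-partition. ∎

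**Very small shares.** Taking $\beta=\lceil\log_2k\rceil$ in Theorem 1 gives ratio $O(\log^2k)$. For general subadditive utilities, no choice of slack brings the threshold down to a constant.

**Corollary 3.** *For every sufficiently large $k$ there is a metric space $M$ with at most $k$ points such that $\rho_\beta(M)=\Omega(\log k/\log\log k)$, uniformly in $\beta$.*

*Proof.* The random construction of Erdős [1959] gives connected graphs on $g^{O(g)}$ vertices whose girth and chromatic number both exceed $g$. Let $M$ be the shortest-path metric of such a graph, with $g=\Theta(\log k/\log\log k)$.

Take a $(\beta,R)$-list system for $(M,1)$. Order the vertices by list size, breaking ties arbitrarily. There is an increasing path with $g$ edges. Otherwise, coloring each vertex by the length of the longest increasing path ending there would be a proper $g$-coloring. The lists increase by inclusion along this path, so one center is within $R$ of all its vertices. By the girth bound, the first $\lfloor g/2\rfloor$ edges form a shortest path. Hence $2R\ge\lfloor g/2\rfloor$. ∎

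## 5 Conclusion and Future Work

For every fixed per-node slack, and assuming $\mathrm P\ne\mathrm{NP}$, we have determined up to constant factors how well the radius can be approximated when resource sharing comes first. One makeshift handles all monotone subadditive utilities. When supplied with the best centers and lists, it attains the exact threshold on each fixed finite metric.

Several questions remain. When the share may shrink with $k$, the ratio lies between $\Omega(\log k/\log\log k)$ and $O(\log^2k)$. The exact lower bound of Theorem 3 uses directed graphs, and undirected graphs may allow better ratios on a given metric. We also do not know the corresponding trade-offs for $k$-median and $k$-means.

## A Modification of Objectives

**Two sharing objectives.** Suppose that each node has two monotone subadditive utilities, each with its own demand. The optimum meets both demands, and a solution with slack must meet a $\delta$ fraction of each. In this setting, slack no longer improves the order of the ratio.

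**Proposition 1.** *With two sharing objectives, the best ratio is $\Theta(k)$ for every $\delta\in(0,1]$, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* For the upper bound, combine a node's two requirements into one monotone $0/1$ utility with demand one. The proof of Theorem 1 for $\beta=1$ uses only monotonicity. It gives ratio $72k$ with all demands met.

For the lower bound, use the reduction of Theorem 3 with $M=Z=\{1,\dots,k\}\subset\mathbb R$ and $r=1$, omitting the counters. Give every node a second demand of zero. For each $z$ and each pair $a,a'\in A_T(z)$, add a node at $z$ that follows $\{a\}$ in the first objective and $\{a'\}$ in the second.

In the colorable case, these nodes join the center $z$, so $\mathrm{OPT}\le1$. In the uncolorable case, they force every $P_j(z)$ to be a singleton. Consecutive points touch, so the nesting argument makes these singletons equal. One cluster then contains nodes at both $1$ and $k$, and its radius is at least $(k-1)/2$. ∎
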